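\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hW}{\widehat{W}}

\title{Langevin Sampling with an Estimated Score:\\ A Short Proof by Delaying the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block, Mroueh and Rakhlin bounded the Wasserstein error of Langevin sampling when the score is known only up to a small $L^2$ error. We give a short proof of their theorem. We compare the sampler with a diffusion whose drift is switched on after a brief delay. During the delay its law becomes dominated by a multiple of the target, and stationarity preserves this domination. Gronwall's inequality then controls the effect of the score error $\varepsilon$. At a fixed time, the dependence on this error improves from $\varepsilon^{1/(4d)}$ to $\varepsilon^{4/(d+4)}$.
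\end{abstract}

\section{Introduction}

Score-based generative models learn the gradient of a log-density from data and use it as the drift of a sampler. In the method of \cite{SE19}, the density is a Gaussian smoothing $p_{\sigma^2}$ of the population density $p$, and the sampler is discretized Langevin dynamics. Block, Mroueh and Rakhlin \cite[Theorem 13]{BMR20} gave the first guarantee for this sampler that asks only for an $L^2(p_{\sigma^2})$ bound on the score error.

The difficulty is a mismatch of measures: the error is small on average under $p_{\sigma^2}$, but the sampler does not have this law. The proof in \cite{BMR20} passes from Wasserstein distance to relative entropy by the Bolley--Villani inequality, and from there to an occupation time by Girsanov's theorem. It bounds the occupation time using a transition density estimate, the Green function of Brownian motion and a rearrangement inequality.

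The later analyses that we know of change the hypotheses and the metric. Lee, Lu and Tan \cite{LLT22} assume a $\chi^2$ warm start and obtain a total variation bound by excluding a bad set. Yang and Wibisono \cite{YW22} assume an exponential moment bound on the score error and work in relative entropy. Koehler, Lee and Vuong \cite{KLV24} initialize at samples from the target. On the negative side, \cite{CCSW26} shows that from a cold start even an error of size $e^{-\Omega(d)}$ can defeat the dynamics.

We keep the setting of \cite{BMR20} and create a warm start inside the proof. Removing the drift during $[0,\delta]$ moves the process by only $O(\delta\sqrt d)$. It also convolves the initial law with a Gaussian, which makes that law at most $O(\delta^{-d/2})$ times the target. We then choose $\delta$ to balance the two effects. Our contributions are the following.
\begin{itemize}
\item We bound the effect of the score error using one comparison of densities and Gronwall's inequality (Lemma \ref{lem:warm} and Proposition \ref{prop:score}). This replaces all the tools listed above, holds in every dimension, and gives a better power of $\varepsilon$.
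\item We deduce the theorem of \cite{BMR20}, with a smallness threshold on $\varepsilon$ that does not depend on the step size or the running time. For $\frac M2$-Lipschitz scores with $M\geq1$, the proof is complete at the end of Section \ref{sec:main}.
\item For $M<1$, the discretization term stated in \cite{BMR20} grows more slowly than Gronwall's inequality allows, and the argument given there does not establish it. Appendix \ref{app:small} supplies the extra step, which does not involve $\varepsilon$.
\end{itemize}

The ingredients have precedents. Synchronous coupling with a \emph{stationary} diffusion is a known way to turn an averaged drift error into a Wasserstein bound \cite{HCKB18,CDG23}. Warm starts are used to transfer $L^2$ score bounds in \cite{LLT22}, and narrow Gaussians are a standard source of warm starts \cite{Dal17}. Replacing the initial law by a nearby, more regular one appears in the log-concave setting in \cite{Leh21}. What we add is the delayed drift, which joins these ideas and leaves the algorithm unchanged. The division of the error into four terms, and the treatment of smoothing and mixing, follow \cite{BMR20,RRT17}.

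\section{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|X\|_2=(\E|X|^2)^{1/2}$ for a random vector $X$, and $g_v$ for the density of $N(0,vI_d)$. Given a positive density $p$ on $\R^d$, put
\[
q=p_{\sigma^2}=p*g_{\sigma^2},\qquad s=\nabla\log q,
\]
and let $\hf:\R^d\to\R^d$ be an estimate of $s$.

\begin{definition}
Let $W_0\sim\mu_0$ be independent of a Brownian motion $(B_t)$. The exact and estimated diffusions start at $W_0$ and solve
\[
dW(t)=s(W(t))\,dt+\sqrt2\,dB_t,\qquad d\hW(t)=\hf(\hW(t))\,dt+\sqrt2\,dB_t .
\]
The sampler with step size $\eta$ is
\[
W_{j+1}=W_j+\eta\hf(W_j)+\sqrt2\,(B_{(j+1)\eta}-B_{j\eta}).
\]
We denote the laws of $W_k$ and $W(t)$ by $\mu_k$ and $\nu_t$, and set $\tau=k\eta$ and $\Delta(t)=\|\hW(t)-W(t)\|_2$.
\end{definition}

The hypotheses are those of \cite{BMR20}.

\begin{assumption}\label{as:drift}
Each $f\in\{\nabla\log p,\hf\}$ is $\frac M2$-Lipschitz, and $-f$ is $(m,b)$-dissipative: $\langle f(x),x\rangle\leq b-m|x|^2$ for all $x$, where $m,b>0$.
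\end{assumption}

\begin{assumption}\label{as:smooth}
We have $0\leq\sigma^2\leq\frac m{2M}$, and $\nabla\log(q/p)$ is $\frac{\sigma^2M}{2}$-Lipschitz. We let $B$ bound its norm at the origin.
\end{assumption}

\begin{assumption}\label{as:init}
Both $H_0=KL(\mu_0,q)$ and $k_\alpha=\E e^{\alpha|W_0|^2}$ are finite, for some $\alpha\geq2M^2$. If $M<\frac12$, then also $|W_0|\leq R$.
\end{assumption}

In \cite{BMR20} the condition $|W_0|\leq R$ is imposed for every $M$ ``in high probability'', and the proof proceeds on that event. We do not need it when $M\geq\frac12$. For $M<\frac12$, Remark \ref{rem:ball} accounts for any mass outside the ball. Assumption \ref{as:init} gives
\[
\Lambda:=\E e^{M|W_0|^2}<\infty,
\]
since $\Lambda\leq k_\alpha$ if $M\geq\frac12$, and $\Lambda\leq e^{MR^2}$ otherwise.

Constants $C,C_0$ depend only on $M,m,b,B$ and $\E|W_0|^2$. Constants $K$ may also depend on $d$ and $k_\alpha$. The values of $C$ and $K$ can change from line to line.

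\begin{lemma}\label{lem:basic}
Let $L=\frac58M$, and let $(f,X)$ be either $(s,W)$ or $(\hf,\hW)$. Then $f$ is $L$-Lipschitz, $|f(0)|\leq C$, and $\langle f(x),x\rangle\leq C-\frac m2|x|^2$. Moreover, for all $t\geq0$,
\[
\E\big[|X(t)|^2\mid W_0\big]\leq|W_0|^2+Cd,\qquad\text{and hence}\qquad \|X(t)\|_2+\|f(X(t))\|_2\leq C\sqrt d .
\]
\end{lemma}

\begin{proof}
In Assumption \ref{as:drift}, letting $|x|\to\infty$ gives $m\leq\frac M2$, and taking $|x|=1$ shows that both fields have norm at most $b+\frac M2$ at the origin. The field $s-\nabla\log p$ has Lipschitz constant at most $\frac m4\leq\frac M8$, and its inner product with $x$ is at most $B|x|+\frac m4|x|^2\leq C+\frac m2|x|^2$. This proves the claims about $f$. By It\^o's formula, $y(t)=\E[|X(t)|^2\mid W_0]$ satisfies $y'\leq Cd-my$, which gives the rest.
\end{proof}

\begin{definition}
Let $I(\mu)=\int|\nabla\log\frac{d\mu}{dq}|^2d\mu$. We denote by $c=c_{LS}(\sigma^2)$ any constant for which the log-Sobolev inequality $KL(\mu,q)\leq\frac c4I(\mu)$ holds for all $\mu\ll q$.
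\end{definition}

This is the normalization of \cite{BMR20}. A positive density whose negative score is Lipschitz and dissipative has a finite log-Sobolev constant; see \cite[Proposition 3.2]{RRT17}, which rests on \cite{CGW10}. The explicit estimate of $c_{LS}$ in \cite{BMR20} is taken from that result. Our proof applies to every valid $c$, including the smallest.

\section{The Sampling Error: Discretization, Mixing and Estimation}\label{sec:main}

Part (a) below is the bound that our argument produces directly. Part (b) is the theorem of \cite{BMR20}, with the two constants in its last term equal to one.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:drift}--\ref{as:init} hold and that $\int|\hf-s|^2\,dq\leq\varepsilon^2$, where $\varepsilon>0$. Put
\[
\gamma=(\Lambda\varepsilon^2)^{\frac2{d+4}},\qquad G(t)=\min\{1,\ t,\ \gamma e^{Lt}\}.
\]
\begin{enumerate}
\item[(a)] For every $d\geq1$ and $\eta>0$,
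\[
\Wass(\mu_k,p)\leq\sigma\sqrt d+C\sqrt{d\eta\tau}\,e^{\frac M2\tau}+\sqrt{cH_0}\,e^{-\frac{2\tau}c}+C\sqrt d\,G(\tau).
\]
\item[(b)] Let $d\geq3$, and if $M<1$ let $\eta\leq1$. There is $\varepsilon_0>0$, independent of $\eta$, $k$ and $\hf$, such that for $\varepsilon\leq\varepsilon_0$,
\begin{align*}
\Wass(\mu_k,p)\leq{}&\sigma\sqrt d+C\sqrt{d\eta\tau}\,e^{\frac{M^2}2\tau}+\sqrt{cH_0}\,e^{-\frac\tau c}\\
&+\sqrt{(b+d)\tau}\,\Big(\varepsilon\tau+\|p_{\sigma^2}\|_\infty^{\frac12-\frac1d}\,e^{\frac{M\sqrt d}4\tau}\sqrt\tau\,\varepsilon^{\frac1d}\Big)^{\frac14}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $\eta\leq1$ quantifies the convention in \cite{BMR20} that the step is small. Some such condition is necessary. Take $M=\frac15$, $p=N(0,10I_d)$, $\sigma=0$, the exact score $\hf(x)=-x/10$, and $\eta=30$. Then $W_{j+1}$ is $-2W_j$ plus independent noise, so $\Wass(\mu_k,p)$ grows like $2^k$. As $\varepsilon\to0$, the right side of (b) is only $O(\sqrt k\,e^{0.6k})$.
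\end{remark}

Adding an independent $N(0,\sigma^2I_d)$ vector couples $p$ with $q$, so $\Wass(q,p)\leq\sigma\sqrt d$. Therefore
\begin{equation}\label{eq:split}
\Wass(\mu_k,p)\leq\sigma\sqrt d+\|W_k-\hW(\tau)\|_2+\Wass(\nu_\tau,q)+\Delta(\tau).
\end{equation}
We begin with the two middle terms, which are classical.

\subsection{Discretization and Convergence to Equilibrium}

\begin{proposition}\label{prop:euler}
For every $\eta>0$, we have $\|W_k-\hW(\tau)\|_2\leq C\sqrt{d\eta\tau}\,e^{M\tau/2}$.
\end{proposition}

\begin{proof}
If $|t-u|\leq\eta$, Lemma \ref{lem:basic} bounds $\|\hW(t)-\hW(u)\|_2$ both by $C\sqrt d\,\eta+\sqrt{2d\eta}$ and by $C\sqrt d$, hence by $\omega:=C\sqrt{d\eta}$. Let $D_j=\|W_j-\hW(j\eta)\|_2$. The noise cancels in the difference, so $D_{j+1}\leq D_j+\frac{M\eta}2(D_j+\omega)$. As $D_0=0$, we get $D_k\leq\omega(e^{M\tau/2}-1)$. Finally, $e^x-1\leq\sqrt x\,e^x$ for $x\geq0$.
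\end{proof}

The exact diffusion leaves $q$ invariant. The log-Sobolev inequality implies the entropy decay $KL(\nu_t,q)\leq e^{-4t/c}H_0$ \cite[Theorem 5.2.1]{BGL14}. By \cite{OV00}, it also implies Talagrand's inequality
\begin{equation}\label{eq:talagrand}
\Wass(\mu,q)^2\leq c\,KL(\mu,q)\qquad\text{for all }\mu.
\end{equation}
Together these give
\begin{equation}\label{eq:mix}
\Wass(\nu_\tau,q)\leq\sqrt{cH_0}\,e^{-2\tau/c}.
\end{equation}

\subsection{Controlling the Score Error by Delaying the Drift}

We first check that a small amount of Gaussian noise turns $\mu_0$ into a warm start.

\begin{lemma}\label{lem:warm}
There is a constant $C_0$ such that $\mu_0*g_{2\delta}\leq\Lambda\,(C_0/\delta)^{d/2}\,q$ pointwise whenever $0<\delta\leq\frac1{4M}$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $r\geq0$, Lemma \ref{lem:basic} gives $-C-Lr\leq\langle s(rv),v\rangle\leq C-\frac m2r$. (For the upper bound, use the Lipschitz property when $r\leq1$ and dissipativity when $r\geq1$.) Integrating in $r$ and absorbing the linear terms,
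\[
q(0)\,e^{-C-\frac M2|y|^2}\leq q(y)\leq q(0)\,e^{C-\frac m8|y|^2}.
\]
Since $\int q=1$, the upper bound forces $q(0)\geq C^{-d}$. The lower bound then gives $e^{-\frac M2|y|^2}\leq C^dq(y)$. Using $|y-x|^2\geq\frac12|y|^2-|x|^2$, we obtain
\[
g_{2\delta}(y-x)\leq\delta^{-d/2}e^{-M|y-x|^2}\leq\delta^{-d/2}e^{M|x|^2}e^{-\frac M2|y|^2}\leq e^{M|x|^2}(C_0/\delta)^{d/2}q(y).
\]
Now integrate over $x\sim\mu_0$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop:score}
For every $t\geq0$, we have $\Delta(t)\leq C\sqrt d\,G(t)$.
\end{proposition}

\begin{proof}
Both diffusions and both drifts are bounded by $C\sqrt d$ in $L^2$, so $\Delta(t)\leq C\sqrt d\min\{1,t\}$. Put $\delta=C_0\gamma$. If $t\leq\delta$ or $\delta>\frac1{4M}$, then $\min\{1,t\}\leq C\gamma$ and we are done.

Otherwise, let $Y$ follow the exact dynamics with the drift switched on at time $\delta$:
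\[
Y(u)=W_0+\sqrt2\,B_u+\int_\delta^u s(Y(r))\,dr,\qquad u\geq\delta.
\]
The law of $Y(\delta)$ is $\mu_0*g_{2\delta}$, which is at most $\Lambda\gamma^{-d/2}q$ by Lemma \ref{lem:warm}. A Markov kernel preserves inequalities between measures, and $q$ is invariant. So the law of $Y(u)$ obeys the same bound for every $u\geq\delta$, and
\begin{equation}\label{eq:key}
\E\big|\hf(Y(u))-s(Y(u))\big|^2\leq\Lambda\gamma^{-d/2}\varepsilon^2=\gamma^2 .
\end{equation}

Let $(f,X)$ be either $(s,W)$ or $(\hf,\hW)$. For $u\geq\delta$,
\[
X(u)-Y(u)=\int_0^\delta f(X)\,dr+\int_\delta^u\big(f(X)-f(Y)\big)\,dr+\int_\delta^u(f-s)(Y)\,dr .
\]
By Lemma \ref{lem:basic} and \eqref{eq:key}, the function $D(u)=\|X(u)-Y(u)\|_2$ therefore satisfies
\[
D(u)\leq C\sqrt d\,\delta+\int_\delta^u\big(LD(r)+\gamma\big)\,dr .
\]
Gronwall's inequality gives $D(t)\leq(C\sqrt d\,\delta+\gamma/L)e^{Lt}\leq C\sqrt d\,\gamma e^{Lt}$. Both $W(t)$ and $\hW(t)$ are thus within this distance of $Y(t)$, and the triangle inequality finishes the proof.
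\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), insert Propositions \ref{prop:euler} and \ref{prop:score} and the bound \eqref{eq:mix} into \eqref{eq:split}.

For (b), we first note that
\begin{equation}\label{eq:almost}
\Wass(\mu_k,p)\leq\sigma\sqrt d+C\sqrt{d\eta\tau}\,e^{M^2\tau/2}+\sqrt{cH_0}\,e^{-\tau/c}+K\,G(\tau)^{4/5}.
\end{equation}
If $M\geq1$, this is a weakening of (a), since $G\leq1$. If $M<1$, it follows from Proposition \ref{prop:score} and the discretization bound of Proposition \ref{prop:small}.

It remains to compare exponents. Since $G\leq1$ and $\frac45\geq\frac58+\frac16$,
\[
G(\tau)^{4/5}\leq\tau^{5/8}\big(\gamma e^{L\tau}\big)^{1/6}=\tau^{5/8}\,(\Lambda\varepsilon^2)^{\frac1{3d+12}}\,e^{\frac5{48}M\tau}.
\]
For $d\geq3$ we have $\frac5{48}\leq\frac{\sqrt d}{16}$ and $\frac2{3d+12}>\frac1{4d}$. The strict inequality lets us choose $\varepsilon_0$, depending only on $K,\Lambda,d$ and $\|q\|_\infty$, so that $K(\Lambda\varepsilon^2)^{\frac1{3d+12}}\leq\|q\|_\infty^{\frac18-\frac1{4d}}\varepsilon^{\frac1{4d}}$ for $\varepsilon\leq\varepsilon_0$. For such $\varepsilon$,
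\[
K\,G(\tau)^{4/5}\leq\sqrt\tau\,\Big(\|q\|_\infty^{\frac12-\frac1d}\,e^{\frac{M\sqrt d}4\tau}\sqrt\tau\,\varepsilon^{\frac1d}\Big)^{\frac14},
\]
which is at most the last term of (b).
\end{proof}

\begin{remark}\label{rem:ball}
Suppose that $M<\frac12$ and that the event $A=\{|W_0|\leq R\}$ has probability only $1-\beta$. Apply the proof of Lemma \ref{lem:warm} to the restriction of $\mu_0$ to the ball, with $\Lambda=e^{MR^2}$, and restrict all expectations in Proposition \ref{prop:score} to $A$. On the complement, Lemma \ref{lem:basic} and Cauchy--Schwarz give
\[
\E\big[|\hW(t)-W(t)|^2;A^c\big]\leq4\,\E\big[|W_0|^2+Cd;A^c\big]\leq K\sqrt\beta .
\]
Hence $\Delta(t)\leq C\sqrt d\,G(t)+K\beta^{1/4}$. Appendix \ref{app:small} does not use the ball, so (a) and (b) hold with an additional term $K\beta^{1/5}$, where $K$ does not depend on $R$ or $\tau$. For large $R$ this term is below $\sqrt{d\eta\tau}$. Thus (b) also holds as written with no condition on the support, provided $\varepsilon_0$ may depend on $\eta$ and $k$.
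\end{remark}

\section{Conclusion and Further Directions}

An $L^2$ bound on the score can be used along any process whose law is dominated by a multiple of the target, and a short delay of the drift produces such a process close to the one of interest. This is all that the theorem of \cite{BMR20} requires of the score error. Two questions remain. We do not know the best power of $\varepsilon$ in Proposition \ref{prop:score}. We have also used dissipativity only for moments and tails, and it would be interesting to remove the factor $e^{Lt}$ by an argument of similar length.

\appendix

\section{The Discretization Term when $M<1$}\label{app:small}

The derivation of the factor $e^{M^2\tau/2}$ in \cite{BMR20} bounds the square of an integral over $[0,\tau]$ by the integral of the square, which omits a factor $\tau$. Synchronous coupling gives $e^{M\tau/2}$, as in Proposition \ref{prop:euler}, and this is the larger of the two when $M<1$. Here we recover the stated factor in that range.

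\begin{proposition}\label{prop:small}
If $\eta\leq1$, then
\[
\Wass(\mu_k,q)\leq C\sqrt{d\eta\tau}\,e^{M^2\tau/2}+\sqrt{cH_0}\,e^{-\tau/c}+K\Delta(\tau)^{4/5}.
\]
\end{proposition}

We treat discretization as a perturbation of the drift, as in \cite{VW19,YW22}. Let $\zeta$ be progressively measurable with $\mathcal E=\int_0^\tau\|\zeta_t\|_2^2\,dt<\infty$, and let
\begin{equation}\label{eq:Z}
dZ(t)=\big(s(Z(t))+\zeta_t\big)\,dt+\sqrt2\,dB_t,\qquad Z(0)=W_0 .
\end{equation}
Write $\rho_t$ for the law of $Z(t)$, and put $H_t=KL(\rho_t,q)$ and $I_t=I(\rho_t)$. We use two standard facts.

The first is entropy dissipation. The drift in \eqref{eq:Z} is square integrable and $\mu_0$ has finite entropy and second moment, so $\int_0^\tau I_t\,dt<\infty$ \cite[Section 7.4]{BKRS15}. The curve $\rho_t$ solves the continuity equation with velocity $\E[\zeta_t\mid Z(t)=\cdot\,]-\nabla\log(\rho_t/q)$. Since $s$ is Lipschitz, the chain rule and the speed bound of \cite[Section 10.1.2 and Theorem 8.3.1]{AGS08} apply. They show that $H$ is absolutely continuous and that
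\begin{equation}\label{eq:dissipation}
H_t'\leq-I_t+\|\zeta_t\|_2\sqrt{I_t}\quad\text{a.e.},\qquad
\Wass(\rho_u,\rho_\tau)\leq\int_u^\tau\big(\sqrt{I_t}+\|\zeta_t\|_2\big)\,dt .
\end{equation}

The second is the Bou\'e--Dupuis inequality \cite{BD98}. With $\widetilde B_t=B_t+\frac1{\sqrt2}\int_0^t\zeta_r\,dr$, every measurable functional $F\geq0$ of the initial point and the path on $[0,\tau]$ satisfies
\begin{equation}\label{eq:BD}
\E F(W_0,\widetilde B_\cdot)\leq\tfrac14\mathcal E+\log\E e^{F(W_0,B_\cdot)}.
\end{equation}
The usual statement has $F$ bounded and $W_0$ fixed. Monotone convergence and Jensen's inequality give this form.

The following lemma is a perturbed version of the argument of \cite{OV00}.

\begin{lemma}\label{lem:perturbed}
We have $\Wass(\rho_\tau,q)\leq\sqrt{cH_0}\,e^{-\tau/c}+4\sqrt{\tau\mathcal E}$.
\end{lemma}

\begin{proof}
Let $a_t=\sqrt{cH_0}\,e^{-t/c}$, and let $u$ be the last time in $[0,\tau]$ at which $cH_u\leq a_u^2$. By \eqref{eq:talagrand}, $\Wass(\rho_u,q)\leq a_u$, so we may assume $u<\tau$. On $(u,\tau]$ we have $a_t^2<cH_t\leq c^2I_t/4$, so $-a_t'=a_t/c\leq\frac12\sqrt{I_t}$. The first part of \eqref{eq:dissipation} now gives
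\[
\int_u^\tau\big(\tfrac34I_t-\|\zeta_t\|_2^2\big)\,dt\leq H_u-H_\tau\leq\frac{a_u^2-a_\tau^2}c=\int_u^\tau\frac{2a_t^2}{c^2}\,dt\leq\frac12\int_u^\tau I_t\,dt .
\]
Thus $\int_u^\tau I_t\,dt\leq4\mathcal E$. By the second part of \eqref{eq:dissipation} and Cauchy--Schwarz,
\[
\Wass(\rho_\tau,q)\leq a_u+\Wass(\rho_u,\rho_\tau)\leq a_\tau+\int_u^\tau\big(\tfrac32\sqrt{I_t}+\|\zeta_t\|_2\big)\,dt\leq a_\tau+4\sqrt{\tau\mathcal E}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
For $j\eta\leq t<(j+1)\eta$, put
\[
V(t)=W_j+(t-j\eta)\hf(W_j)+\sqrt2\,(B_t-B_{j\eta}),\qquad\zeta_t=\hf(W_j)-\hf(V(t)),
\]
and define $Z$ by \eqref{eq:Z}. Since $\eta\leq1$, Assumption \ref{as:drift} gives $|x+\eta\hf(x)|^2\leq(1+\frac{M^2\eta}2)|x|^2+C\eta$. Hence $\E|W_j|^2\leq Cd\,e^{M^2\tau/2}$ for $j\leq k$. As $\|\zeta_t\|_2\leq\frac M2\big(\eta\|\hf(W_j)\|_2+\sqrt{2d\eta}\big)$, we obtain
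\begin{equation}\label{eq:energy}
\mathcal E\leq Cd\eta\tau\,e^{M^2\tau/2}.
\end{equation}

Next let $\theta=\min\{\frac m8,2M^2\}$ and $\phi(x)=e^{\theta|x|^2}$. For $(f,X)$ as in Lemma \ref{lem:basic}, the generator of $X$ applied to $\phi$ is
\[
\big(2\theta\langle f(x),x\rangle+2\theta d+4\theta^2|x|^2\big)\phi\leq\big(Cd-\tfrac{\theta m}2|x|^2\big)\phi\leq K-\phi .
\]
So $\E\phi(X(\tau))\leq k_\alpha+K$. By Cauchy--Schwarz, $U=\frac\theta{20}|\hW(\tau)-W(\tau)|^2$ satisfies $\E e^{5U}\leq K$.

The pair $(V,Z)$ solves the same integral equations as $(\hW,W)$, with $\widetilde B$ in place of the Brownian motion. These equations have a unique solution for each continuous driving path, and $V(\tau)=W_k$. Applying \eqref{eq:BD} to $U$, then $e^x-1\leq x^{4/5}e^x$ and H\"older's inequality, we get
\[
\tfrac\theta{20}\|W_k-Z(\tau)\|_2^2\leq\tfrac14\mathcal E+\E[e^U-1]\leq\tfrac14\mathcal E+(\E U)^{4/5}(\E e^{5U})^{1/5}\leq\tfrac14\mathcal E+K\Delta(\tau)^{8/5}.
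\]
With Lemma \ref{lem:perturbed}, this yields
\[
\Wass(\mu_k,q)\leq C(1+\sqrt\tau)\sqrt{\mathcal E}+\sqrt{cH_0}\,e^{-\tau/c}+K\Delta(\tau)^{4/5}.
\]
The proposition follows from \eqref{eq:energy} and $1+\sqrt\tau\leq Ce^{M^2\tau/4}$.
\end{proof}

\end{document}
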